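# Asynchronous Distributed Optimization with Redundancy: The Optimal Error of Broadcast Algorithms for Every Fixed Number of Stragglers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the minimization of a sum of $n$ local costs by a server that broadcasts a point in each round and uses only the first $n-r$ gradients it receives. Liu, Gupta and Vaidya showed that, under $(r,\epsilon)$-redundancy, gradient descent in this protocol has error at most $2r\kappa\epsilon/(1-r\kappa/n)$, provided that the condition number $\kappa$ satisfies $r\kappa<n$. We remove this condition and reduce the bound for their algorithm to $\frac{\kappa+1}{2\sqrt\kappa}\epsilon$, which is attained. We then give a linearly convergent algorithm, with the same communication per round, whose error is $\epsilon\sqrt{1+(r\kappa/(n-r))^2}$.

Our main result is a lower bound for all algorithms in this protocol, regardless of their memory, computation or number of rounds. For every fixed $r\ge2$, the optimal error is $\Theta(\epsilon\min\{1+\kappa/n,\sqrt\kappa\})$, and the better of the two algorithms achieves it. For $r=1$ the optimal error is instead $\Theta(\epsilon\sqrt{1+\kappa/n})$. For growing $r\le n/2$, our bounds match within a factor $O(\sqrt r)$.

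## 1 Introduction

Consider a server and $n$ agents, where agent $i$ holds a cost $Q_i:\mathbb R^d\to\mathbb R$. They want to approximate

$$x^*=\arg\min_x\sum_{i=1}^nQ_i(x).$$

A synchronous method runs at the speed of its slowest agent. An asynchronous method avoids this delay by ignoring the $r$ slowest agents, or *stragglers*, of each round. The accuracy that remains possible depends on how much the ignored agents matter.

**Redundancy in cost functions:** For $S\subseteq[n]=\{1,\dots,n\}$, write $Q_S=\frac1{|S|}\sum_{i\in S}Q_i$. Let $1\le r<n$ and $m=n-r$, and call $S$ *large* if $|S|\ge m$. Under our assumptions, $Q_S$ has a unique minimum point $x_S$ for each large $S$.

**Definition 1** ($(r,\epsilon)$-redundancy [1]). The costs are $(r,\epsilon)$-redundant if $\|x_S-x^*\|\le\epsilon$ for every large $S$.

Liu, Gupta and Vaidya [1] analyzed the following method. Here $[\cdot]_{\mathcal W}$ is the projection onto a known compact convex set $\mathcal W$ containing $x^*$.

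> **Algorithm 1: Asynchronous distributed gradient descent [1].** Start from $x^0\in\mathcal W$. In round $t=0,1,\dots$:
>
> **Step 1:** Broadcast $x^t$. Let $S^t$ be the first $m$ agents to return their gradients at $x^t$.
>
> **Step 2:** With step size $\eta_t\ge0$, set $x^{t+1}=\big[x^t-\eta_t\sum_{i\in S^t}\nabla Q_i(x^t)\big]_{\mathcal W}$.

The sequence $(S^t)$, called the *schedule*, is arbitrary. The main theorem of [1] bounds the asymptotic error of Algorithm 1 by

$$\frac{2r\kappa}{1-r\kappa/n}\,\epsilon,\qquad\text{provided that } r\kappa<n, \tag{1}$$

where $\kappa$ is the condition number. The later paper [2] has the same bound for this problem.

**Our contributions:** We keep the assumptions and the communication protocol of [1], and ask for the smallest error they allow. Define

$$\Lambda_1=\frac{\kappa+1}{2\sqrt\kappa},\qquad K=\frac{r\kappa}{n-r},\qquad \Lambda_2=\sqrt{1+K^2}.$$

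- Algorithm 1 has error at most $\Lambda_1\epsilon$ for every $r<n$. This is exact for $r=1$ and large $n$, and tight within a factor $2$ for all $r\le n/2$ (Theorems 1 and 2).
- A new algorithm has error at most $\Lambda_2\epsilon$ (Theorem 3). Wherever (1) applies, $\min\{\Lambda_1,\Lambda_2\}<1.54$.
- For $2\le r\le n/2$, no algorithm in this protocol improves on $\min\{\Lambda_1,\Lambda_2\}\epsilon$ by more than a factor $O(\sqrt r)$ (Theorem 4). Together with a separate result for $r=1$ (Theorem 5), this determines the order of the optimal error for every fixed $r$.

## 2 Related work

*Redundancy* in the sense of Definition 1 comes from Byzantine fault-tolerant optimization [3] and was applied to stragglers in [1, 2]. Those two papers leave open whether the growth of (1) with $r$ and $\kappa$ is due to the analysis, the algorithm or the protocol.

*Sums of functions with nearby minimum points* were studied by Hendrickx and Rabbat [4]. They show that a ball of radius $O(\sqrt\kappa)$ is invariant under gradient steps on functions minimized in the unit ball. Zamani, Glineur and Hendrickx [5, Theorem 5.1] prove that the minimum point of a sum of such functions has norm at most $\Lambda_1$. The order and the constant in our Theorem 1 therefore have direct precedents. That theorem extends the constant to the iterates, and Theorem 2 attains it while keeping every large subset redundant.

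*Stored gradients* replace missing ones in SAG [6] and, for unavailable clients, in MIFA [7], whose guarantees restrict how long a client may be absent. Kuruzov and Murzina [8] use stored snapshots to handle node failures. Our Algorithm 2 combines stored gradients with the anchoring step of Halpern [9], and allows any schedule.

*Minimax bounds* for adversarial client unavailability were obtained by Su, Xiang, Xu and Yang [10]. They assume bounded dissimilarity of the gradients at every point. Redundancy instead constrains the minimum points of all large subsets, and meeting these constraints simultaneously is the main difficulty in our lower bound.

## 3 Exploiting redundancy with any number of stragglers

We use the assumptions of [1]. They do not require individual costs to be convex.

**Assumption 1.** Each $\nabla Q_i$ is $\mu$-Lipschitz on $\mathbb R^d$.

**Assumption 2.** For each large $S$, the function $Q_S$ is $\gamma$-strongly convex on $\mathbb R^d$.

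Let $\kappa=\mu/\gamma>1$. An *instance* is an $(r,\epsilon)$-redundant family of costs that satisfies both assumptions and has $x^*\in\mathcal W$. All proofs are in the appendices. Both convergence results rest on the following lemma.

**Lemma 1.** *Let $q\in(0,1]$ and $\theta\in[0,1)$. Suppose that $\|y-x_S\|^2\le(1-q)\|z-x_S\|^2$ for some large $S$. Then $z^+=[z+\theta(y-z)]_{\mathcal W}$ satisfies*

$$\|z^+-x^*\|^2\le(1-\theta q)\|z-x^*\|^2+\frac{\theta}{1-\theta}\,\epsilon^2 .$$

Thus short steps toward changing targets $x_S$ lead to an error of only $\epsilon/\sqrt q$.

**Theorem 1.** *Consider any instance and schedule. If $\eta_t\to0$ and $\sum_t\eta_t=\infty$, then Algorithm 1 satisfies $\limsup_t\|x^t-x^*\|\le\Lambda_1\epsilon$. If instead $\eta_t=\frac{2\theta}{m(\mu+\gamma)}$ for a constant $\theta\in(0,1)$, then*

$$\|x^t-x^*\|^2\le\Big(1-\frac{\theta}{\Lambda_1^2}\Big)^t\|x^0-x^*\|^2+\frac{\Lambda_1^2\epsilon^2}{1-\theta}.$$

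**Theorem 2.** *Let $\eta_t\to0$ and $\sum_t\eta_t=\infty$. For every $\kappa>1$ and $1\le r\le n/2$, there are an instance in $\mathbb R^2$ and a schedule on which Algorithm 1 has $\|x^t-x^*\|\to\Lambda_1\epsilon/2$. If $r=1$ and $n$ is large enough in terms of $\kappa$, the limit $\Lambda_1\epsilon$ is attained.*

So a single straggler can cause an error of order $\sqrt\kappa\,\epsilon$ in Algorithm 1, however many agents there are.

### 3.1 Reducing the error using stored gradients

Algorithm 1 suffers because its target changes in every round. The next algorithm keeps one target for a whole epoch. It replaces missing gradients by their values at the start of the epoch, and pulls each query toward that starting point to limit the resulting error.

> **Algorithm 2: Anchored asynchronous gradient descent.** Let $a=K^2/(\kappa-1+K^2)$ and $z^0\in\mathcal W$. Epoch $k$ has a parameter $\theta_k\in(0,1)$ and lasts $N=\lceil\kappa\Lambda_2^{-2}\ln(1/\theta_k)\rceil$ rounds. It starts with $y^0=z^k$.
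>
> **Step 1:** For $j=0,\dots,N-1$, broadcast $x^j=(1-a)y^j+az^k$ and let $S^j$ be the first $m$ agents to reply. Note that $x^0=z^k$. With $S=S^0$, set
> $$y^{j+1}=x^j-\frac1{m\mu}\Big(\sum_{i\in S\cap S^j}\nabla Q_i(x^j)+\sum_{i\in S\setminus S^j}\nabla Q_i(z^k)\Big).$$
>
> **Step 2:** Set $z^{k+1}=[z^k+\theta_k(y^N-z^k)]_{\mathcal W}$.

**Theorem 3.** *Consider any instance and schedule. If $\theta_k\to0$ and $\sum_k\theta_k=\infty$, then Algorithm 2 satisfies $\limsup_k\|z^k-x^*\|\le\Lambda_2\epsilon$. If instead $\theta_k=\theta$ is constant, then*

$$\|z^k-x^*\|^2\le\Big(1-\frac{\theta(1-\theta)}{\Lambda_2^2}\Big)^k\|z^0-x^*\|^2+\frac{\Lambda_2^2\epsilon^2}{(1-\theta)^2}.$$

Neither algorithm needs to know $\epsilon$. Suppose the server runs the one with the smaller $\Lambda_i$, using $\theta=1/2$. Since $\Lambda_1^2\le\kappa$, it reaches error $3\min\{\Lambda_1,\Lambda_2\}\epsilon$ in $O(\kappa\log(2+\operatorname{diam}\mathcal W/\epsilon))$ rounds.

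If $r\kappa<n$, then $K<\kappa/(\kappa-1)$. Hence $\Lambda_2<1.54$ for $\kappa\ge7$, while $\Lambda_1<1.52$ for $\kappa\le7$.

## 4 Lower bounds for all broadcast algorithms

In round $t$, a *broadcast algorithm* chooses any point $x^t\in\mathbb R^d$. It receives the pairs $(i,\nabla Q_i(x^t))$ for $i\in S^t$, where $|S^t|=m$, and outputs an estimate $\hat x^t$. Its choices may depend on the whole history and on $n,r,d,\mu,\gamma,\epsilon,\mathcal W$. This class contains both algorithms above and every gradient aggregation rule.

**Definition 2.** $\mathsf E(n,r,\kappa)$ is the infimum of those $\Lambda$ for which some deterministic broadcast algorithm guarantees $\limsup_t\|\hat x^t-x^*\|\le\Lambda\epsilon$ on every instance and schedule.

Theorems 1 and 3 give $\mathsf E\le\min\{\Lambda_1,\Lambda_2\}$.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all $\kappa>1$ and $1\le r\le n/2$:*

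*a)* $\mathsf E(n,r,\kappa)\ge1$;

*b)* $\mathsf E(n,r,\kappa)\ge c\sqrt{\kappa/(r+n/r)}$;

*c) if $r\ge2$, then* $\displaystyle \mathsf E(n,r,\kappa)\ge\frac c{\sqrt r}\min\Big\{\frac{r\kappa}n,\sqrt\kappa\Big\}$.

Each part uses two instances whose gradients differ, at every point, for at most $r$ agents. In parts b) and c), the two aggregates have opposite slopes along a long valley. In b), one group of agents carries the entire difference between them.

In c), the difference is passed along a chain of groups, each responsible for a short piece of the valley. Beyond its piece, an agent's two costs differ by a constant, which gradients do not reveal. Extra coordinates record the set $S$, so that near $x_S$ the agents in $S$ can make up for those outside it.

### 4.1 The special case of one straggler

Passing the difference from one group to the next requires two agents to be silent at once. With one straggler this is impossible, and a smaller error can be reached.

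**Theorem 5.** $\mathsf E(n,1,\kappa)\le\max\{2,\sqrt{2\kappa/n}\}$.

Combining the theorems gives the following characterization.

**Corollary 1.** *For every fixed $r$, uniformly over $n\ge2r$ and $\kappa>1$,*

$$\mathsf E(n,r,\kappa)=\begin{cases}\Theta\big(\sqrt{1+\kappa/n}\big),& r=1,\\[2pt] \Theta\big(\min\{1+\kappa/n,\ \sqrt\kappa\}\big),& r\ge2.\end{cases}$$

Two further consequences hold with absolute constants.

- For $0<\rho\le1/2$, the best guarantee valid for all systems with $r/n\le\rho$ is $\Theta(\epsilon\min\{1+\rho\kappa,\sqrt\kappa\})$. For the lower bound, take $r=2$ and $n=\lceil2/\rho\rceil$.
- For $r\le\sqrt n$, error $O(\epsilon)$ is achievable if and only if $r\kappa/n=O(1)$, by Theorems 3 and 4b).

## 5 Summary

The error of asynchronous gradient descent under redundancy is of order $\sqrt\kappa\,\epsilon$ in the worst case, and does not grow with $r$. Stored gradients bring the error close to $\epsilon$ when $r\kappa\ll n$. For each fixed $r\ge2$, one of these two methods is optimal up to a constant factor among all broadcast algorithms.

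**Discussion on limitations:** For growing $r$, a gap of $O(\sqrt r)$ remains. The lower bounds concern the protocol of [1], in which all agents get the same query and late replies are discarded. Parts b) and c) of Theorem 4 use individual costs that need not be convex, and c) uses dimension up to $n+1$. The algorithm behind Theorem 5 is not efficient. We do not treat Byzantine agents or stochastic gradients.

## A Appendix: Proof of Lemma 1

Put $v=(z-y)/q$, $e=z-x^*$ and $s=\theta q$. Expanding the hypothesis and dividing by $q$ gives $\|z-x_S-v\|^2\le(1-q)\|v\|^2$. By redundancy and the Cauchy–Schwarz inequality,

$$\|e-v\|^2\le\big(\sqrt{1-q}\,\|v\|+\epsilon\big)^2\le(1-s)\Big(\|v\|^2+\frac{\epsilon^2}{(1-\theta)q}\Big),$$

where we used $(1-q)+(1-\theta)q=1-s$. Therefore

$$\|e-sv\|^2=(1-s)\|e\|^2+s\|e-v\|^2-s(1-s)\|v\|^2\le(1-s)\|e\|^2+\frac{\theta\epsilon^2}{1-\theta}.$$

The projection does not increase the distance to $x^*\in\mathcal W$. ∎

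## B Appendix: Proofs for the two algorithms

We use two standard facts.

- **(F1)** For large $S$, the map $x\mapsto x-\eta\nabla Q_S(x)$ has Lipschitz constant at most $\max\{|1-\eta\gamma|,|1-\eta\mu|\}$.
- **(F2)** Suppose that nonnegative sequences eventually satisfy $e_{t+1}\le(1-s_t)e_t+s_tb_t$, with $s_t\le1$ and $\sum_t s_t=\infty$. Then $\limsup e_t\le\limsup b_t$.

### B.1 Proof of Theorem 1

Let $y=x^t-\frac2{\mu+\gamma}\nabla Q_{S^t}(x^t)$. By (F1), the hypothesis of Lemma 1 holds with $z=x^t$ and

$$q=1-\Big(\frac{\kappa-1}{\kappa+1}\Big)^2=\Lambda_1^{-2}.$$

Algorithm 1 performs the update of Lemma 1 with $\theta_t=\eta_tm(\mu+\gamma)/2$. If $\theta_t\to0$, apply (F2) with $s_t=\theta_tq$ and $b_t=\Lambda_1^2\epsilon^2/(1-\theta_t)$. If $\theta_t$ is constant, sum the geometric series. ∎

### B.2 Proof of Theorem 2

We use Wells's extension theorem ([11]; see also [12, Theorem 3.4]). Let values $f$ and vectors $G$ be given on a subset of $\mathbb R^2$, and suppose that all $x,y$ in that subset satisfy

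$$f(y)\le f(x)+\tfrac12\langle G(x)+G(y),y-x\rangle+\tfrac14\|x-y\|^2-\tfrac14\|G(x)-G(y)\|^2 .$$

Then some function $\varphi$ on $\mathbb R^2$ with $1$-Lipschitz gradient has $\varphi=f$ and $\nabla\varphi=G$ on the subset.

**First**, we build a common cost. Let $\sigma=\frac{\kappa-1}{\kappa+1}$ and $\nu=1/\Lambda_1$, so that $\sigma^2+\nu^2=1$. On the first axis, prescribe

$$f(se_1)=-\sigma s^2/2,\qquad G(se_1)=\big(-\sigma s,\,-\nu\min\{|s|,1\}\big).$$

The condition holds because $G$ is $1$-Lipschitz and $f(y)-f(x)=\frac12\langle G(x)+G(y),y-x\rangle$ on the axis.

Let $A=\frac12(1/\gamma+1/\mu)$. The function $A(\frac12\|\cdot\|^2+\varphi\cdot\sigma)$ is $(1/\mu)$-strongly convex with $(1/\gamma)$-Lipschitz gradient. Its convex conjugate $F$ is therefore $\gamma$-strongly convex with $\mu$-Lipschitz gradient. The minimum point of $F(x)-s\langle e_1,x\rangle$ is

$$y(s)=A\big(se_1+\sigma G(se_1)\big)=A\big(\nu^2s,\,-\sigma\nu\min\{|s|,1\}\big).$$

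In particular, $F$ is minimized at $0$.

**Second**, let $Q_i=F-\langle c_i,\cdot\rangle$, and write $c_S$ for the average of the $c_i$ over $S$.

For the first claim, take $c_1=(2n-1)e_1$ and $c_i=-e_1$ for $i>1$. Every large $S$ has $c_S=se_1$ with $s\in\{-1\}\cup[1,3]$, and $x^*=y(1)$. Redundancy holds with $\epsilon=2A\nu^2$, and $\|x^*\|=A\nu=\Lambda_1\epsilon/2$.

For the second claim, let $o=(0,-A\nu/\sigma)$ and $g=\nabla F(o)$. Put $g_1=e_1$, $g_2=-e_1$ and $g_i=\frac n{n-2}g$ for $i>2$. Take $c_i=ng-(n-1)g_i$. Then $c_{[n]}=g$ and $c_{[n]\setminus\{i\}}=g_i$, so $x^*=o$. Omitting agent $1$ or $2$ gives the minimum points $y(\pm1)$, at distance $\epsilon=A\nu^2/\sigma$ from $o$. Omitting any other agent gives a point that tends to $o$ as $n\to\infty$. So redundancy holds for large $n$, and $\|x^*\|=\Lambda_1\epsilon$.

**Finally**, let $\mathcal W$ contain $0$ and $x^*$. In both instances we can choose $S^t$ with $\langle c_{S^t},x^t\rangle\le0$. Then

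$$\|x^{t+1}\|^2\le(1-2m\gamma\eta_t)\|x^t\|^2+O(\eta_t^2),$$

and $x^t\to0$ by (F2). Rescaling gives any value of $\epsilon>0$. ∎

### B.3 Proof of Theorem 3

Fix an epoch, and write $z=z^k$ and $s=1-1/\kappa$. At most $r$ gradients are replaced in Step 1. Hence $y^{j+1}$ is within $\frac rm\|x^j-z\|$ of $x^j-\nabla Q_S(x^j)/\mu$. Since $r/m=(1-s)K$, fact (F1) gives

$$\|y^{j+1}-x_S\|\le s\|x^j-x_S\|+(1-s)K\|x^j-z\|.$$

Note that $(1-s)K^2/s=a/(1-a)$. By convexity of the square and the definition of $x^j$,

$$\begin{aligned}\|y^{j+1}-x_S\|^2&\le s\Big(\|x^j-x_S\|^2+\frac a{1-a}\|x^j-z\|^2\Big)\\&=s\big((1-a)\|y^j-x_S\|^2+a\|z-x_S\|^2\big).\end{aligned}$$

Thus $\|y^j-x_S\|^2\le(1-q_j)\|z-x_S\|^2$, where $q_0=0$ and $q_{j+1}=1/\kappa+s(1-a)q_j$.

Since $sa\le K^2/\kappa$, we have $s(1-a)\ge1-\Lambda_2^2/\kappa$. If $\Lambda_2^2\le\kappa$, it follows that

$$q_N\ge\Lambda_2^{-2}\big(1-e^{-N\Lambda_2^2/\kappa}\big)\ge(1-\theta_k)\Lambda_2^{-2}.$$

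Otherwise $q_N\ge1/\kappa>\Lambda_2^{-2}$. In both cases Lemma 1 applies with $q=(1-\theta_k)\Lambda_2^{-2}$. Both claims now follow as in B.1. ∎

## C Appendix: Proof of Theorem 4

Call two instances $Q^+$ and $Q^-$ *twins* if, at every point, $\nabla Q_i^+\ne\nabla Q_i^-$ for at most $r$ agents.

**Lemma 2.** *Suppose that twins have parameters $\mu_0,\gamma_0,\epsilon_0$ with $\mu_0/\gamma_0\le\kappa$, and that their aggregates have minimum points at distance at least $D$. Then $\mathsf E(n,r,\kappa)\ge D/(2\epsilon_0)$.*

*Proof.* Rescale the costs and the variable to the given $\gamma$ and $\epsilon$, and let $\mathcal W$ contain both minimum points. Let $S^t$ consist of $m$ agents whose two gradients agree at $x^t$. The algorithm then produces the same estimates on both instances. Its two errors sum to at least $D\epsilon/\epsilon_0$ in every round. ∎

The same argument applies to randomized algorithms if the schedule may depend on the query. On one of the twins, the error is then this large with probability at least $1/2$.

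### C.1 Proof of part a)

On $\mathbb R$, take $Q_1^\pm=\frac12(x\mp n)^2$ and $Q_i^\pm=\frac12x^2$ for $i>1$. Then $x^*=\pm1$, and $\pm x_S\in\{0\}\cup[1,2]$ for large $S$. Apply Lemma 2 with $\epsilon_0=1$ and $D=2$. ∎

### C.2 Proof of part b)

We first fix notation for this part and the next. From here on, $t$ is a real coordinate. Let $D\ge1$, $\lambda=nD/r$ and $I=[0,D]$. We use two auxiliary functions.

- The function $\chi$ is smooth and nondecreasing. It equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.
- The function $\tau(t)=D\tau_0(t/D)$ is built from a fixed smooth $\tau_0$ with $0\le\tau_0'\le1$. We require $\tau_0(t)=t$ on $[-2,2]$ and $\tau_0'=0$ outside $[-3,3]$.

All functions below have locally Lipschitz gradients, so it suffices to bound Hessians almost everywhere.

We will twice meet an equation $t+M(t-[t]_I)=\xi$ with $M>0$. Its two left-hand terms never have opposite signs, so

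$$\operatorname{dist}(t,I)\le|\xi|/M. \tag{2}$$

If this distance is at most $1/3$, then $|t|<2D$, and therefore

$$\xi\ge2D\ \Rightarrow\ t\in(D,D+\tfrac13],\qquad \xi\le-2D\ \Rightarrow\ t\in[-\tfrac13,0). \tag{3}$$

Now let $\sigma_i=1$ for $r$ agents, $\sigma_i=-1$ for $r$ others, and $\sigma_i=0$ for the rest. Choose large absolute constants $A_1,A_2,A_3$ in this order, and put $M=A_3rD^2$. On $\mathbb R^2$, define

$$\begin{aligned}Q_i^\pm(t,v)={}&\frac{t^2}2+\frac{A_1D^2v^2}2+\frac M2\big(\operatorname{dist}(t,I)^2+\operatorname{dist}(v,[-1,1])^2\big)\\&-A_2nD^2\Big(\sigma_i+\frac1{2n}\Big)v\ \mp\ 5\lambda\chi(\sigma_iv)\tau(t).\end{aligned}$$

The two gradients of agent $i$ differ only if $\sigma_iv>0$, which holds for at most $r$ agents. Each gradient is $O(D^2(r+n/r))$-Lipschitz.

**First**, we check strong convexity. Let $P$ be the average of the last term over a large set $S$. Then $P_{tv}=O(D)$, and both $P_v$ and $P_{vv}$ are $O(D^2)$. Also $P_{tt}=O(1)$, and $P_{tt}=0$ for $t\in I$. These bounds do not involve the $A_i$. So $Q_S^\pm$ is $\frac12$-strongly convex once $A_1$ and $A_3$ are large.

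**Second**, we locate the minimum point $(t,v)$ of $Q_S^\pm$. Let $\beta=\sum_{i\in S}\sigma_i+|S|/(2n)$. Since $|S|/(2n)\in[\frac14,\frac12]$, we have $\frac14\le|\beta|\le2r$. Stationarity in $v$ reads

$$A_1D^2v+M\big(v-[v]_{[-1,1]}\big)=A_2D^2\frac n{|S|}\beta+O(D^2).$$

For large $A_2$, this forces $|v|>1$, with $v$ of the same sign as $\beta$. For large $A_3$, it also forces $|v|\le2$.

At least $r$ agents of $S$ have $\sigma_i\ne0$, and the sign of $\beta$ is shared by at least half of them. So the number $N$ of agents in $S$ with $\sigma_iv>0$ lies in $[r/2,r]$. Stationarity in $t$ reads

$$t+M(t-[t]_I)=\pm5\lambda N\tau'(t)/|S|.$$

The right side has magnitude at most $10D$. By (2), $\operatorname{dist}(t,I)\le1/3$, so $\tau'(t)=1$. The magnitude is then at least $5D/2$, and (3) applies.

Both families are thus $(r,5)$-redundant, and their minimum points are more than $D$ apart. Take $D=c'\sqrt{\kappa/(r+n/r)}$ with a small absolute constant $c'$. If $D\ge1$, apply Lemma 2. Otherwise use part a). ∎

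### C.3 Proof of part c)

**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. For $2\le r\le c_0n$ and $D\ge1$, there are twins with*

$$\gamma_0=1,\qquad \mu_0=O(D^2+nD/r),\qquad \epsilon_0=8\sqrt r,$$

*whose minimum points are at distance at least $D$.*

Part c) follows from this lemma. If $r>c_0n$, part b) already gives $\mathsf E=\Omega(\sqrt{\kappa/r})$. Otherwise take $D=c'\min\{r\kappa/n,\sqrt\kappa\}$ with $c'$ small. Use Lemmas 2 and 3 if $D\ge1$, and part a) if $D<1$. It remains to prove Lemma 3.

**Parameters.** Define

$$\phi(s)=\chi(3s+2)-\chi(3s-1),\qquad\Phi(s)=\int_{-\infty}^s\phi .$$

The function $\phi$ is nonnegative, is supported in $[-\frac23,\frac23]$ and has integral $1$. Let $C_0=3\max|\phi'|$, and fix an integer $p>12(C_0+1)$. Put $\ell=\lfloor r/2\rfloor\ge r/3$ and $B=p\ell$. Then

$$B-r>(4C_0+3)r. \tag{4}$$

Below, $C$ denotes a constant depending only on $\chi$ and $p$. We choose $C_1\ge\max\{1,C_0\}$ large in terms of $C$, set $c_0=1/(28pC_1)$, and finally choose $C_2$ large. Constants in $O(\cdot)$ may depend on $C_1$ but not on $C_2$. Set

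$$J=\min\{\lfloor D\rfloor,\lfloor c_0n/r\rfloor\}\ge1,\qquad w=D/J,\qquad M=C_2(D^2+\lambda).$$

Then $1\le w\le D$ and $\lambda w=O(D^2+\lambda)$. By telescoping,

$$\sum_{j=0}^J\phi(t/w-j)\le1,\quad\text{with equality if }\operatorname{dist}(t,I)\le\tfrac13. \tag{5}$$

Choose disjoint blocks $G_0,\dots,G_J$ of $B$ agents each. Their union $\mathcal A$ satisfies $|\mathcal A|\le c_0pn\le m/(14C_1)$ and $|\mathcal A|=O(rD)$. The variable is $(t,u)\in\mathbb R\times\mathbb R^{\mathcal A}$.

**First, we define the difference between the twins.** Let

$$\psi(y)=\begin{cases}0,&y\le-1,\\ (y+1)^2/4,&|y|\le1,\\ y,&y\ge1.\end{cases}$$

Then $\psi(y)-\psi(-y)=y$, $\ \psi'^2\le\psi$, and $\psi(|y|)\ge(1+|y|)/4$.

Fix a block $G_j$. Call $T\subseteq G_j$ a *pattern* if $|T|\ge B-r$, and define

$$\delta_T(u)=\sum_{i\in T}\psi(-u_i)+\sum_{i\in G_j\setminus T}\psi(u_i),\qquad \alpha_T=\chi(2-10\delta_T),\qquad\beta_T=\chi(2-20\delta_T).$$

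If $\delta_T(u)<1/4$, then $u_i>0$ on $T$ and $u_i<0$ on $G_j\setminus T$. Hence, within a block, cutoffs belonging to different patterns have disjoint supports. Since $\|\nabla\delta_T\|^2\le\delta_T$ and $\|\nabla^2\delta_T\|\le1/2$, their gradients and Hessians have norm at most $C$.

Split $G_j$ into $p$ teams of $\ell$ agents, and split $[-\frac13,\frac13]$ into $p$ equal intervals, one per team. For $i\in G_j$, let $H_i$ be the rescaled copy of $\chi$ that rises from $0$ to $1$ on the interval of its team. For each pattern $T$, choose $L(T)\subseteq T$ with $|L(T)|=\ell$. Define

$$h_i(s,u)=H_i(s)+\frac1\ell\sum_{T:\ i\in L(T)}\alpha_T(u)\sum_{i'\in T}\big(\Phi(s)-H_{i'}(s)\big).$$

Because $|T|/\ell\le p$, we have $\|\nabla^2h_i\|\le C$. Also $\nabla h_i=0$ for $|s|\ge2/3$, and

$$\sum_{i\in T}h_i(s,u)=|T|\,\Phi(s)\qquad\text{whenever }\delta_T(u)\le\tfrac1{10}. \tag{6}$$

The two costs of agent $i\in G_j$ will differ by a multiple of $h_i(t/w-j,u)$. We count the agents for which this function has a nonzero gradient at a given point.

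- If $|t/w-j|\le1/3$ for some $j$, only block $j$ contributes. It contributes at most one team and one set $L(T)$.
- Otherwise all $H_i'$ vanish. At most two blocks contribute, each with at most one set $L(T)$.

In both cases there are at most $2\ell\le r$ such agents, as twins require.

**Second, we define the costs.** The functions $h_i$ create negative curvature in $t$, which we offset using

$$k_j(t,y)=\sqrt{(\tau(t)-jw)^2+w^2+y^2}+\sqrt{\tau(t)^2+D^2+y^2}.$$

Since $|\tau|\le3D$ and $\tau''=O(1/D)$, differentiation gives

$$|\partial_tk_j|,\,|\partial_yk_j|\le2,\qquad k_j=O(D+|y|),\qquad\|\nabla^2k_j\|=O\Big(\frac1{1+|y|}\Big). \tag{7}$$

Let $\mathbf 1_j$ be the indicator of $|t-jw|\le w$. The second derivative of $\sqrt{x^2+A^2}$ is at least $1/(3A)$ for $|x|\le A$. Hence

$$\partial_t^2k_j\ge\frac1{3(1+|y|)}\Big(\frac1D+\frac{\mathbf 1_j}w\Big)\qquad\text{for }t\in I. \tag{8}$$

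Summing over the patterns $T$ of $G_j$, put

$$b_j(u)=C_1r\Big(1-\sum_T\beta_T(u)\Big)+C_0\sum_T\beta_T(u)\,|G_j\setminus T|.$$

Define

$$V(t,u)=\sum_{j=0}^J\Big(b_j(u)k_j(t,0)+C_1\sum_{i\in G_j}\psi(u_i)k_j(t,u_i)\Big),$$

$$Q^0(t,u)=\frac{t^2}2+\frac M2\Big(\operatorname{dist}(t,I)^2+\sum_{i\in\mathcal A}(u_i+2)^2\Big)+\frac\lambda mV(t,u).$$

Agents outside $\mathcal A$ have cost $Q^0$ in both instances. Agent $i\in G_j$ has cost

$$Q_i^\pm=Q^0-4nMu_i-C_1\lambda\,u_ik_j(t,u_i)\ \mp\ \lambda w\,h_i(t/w-j,u).$$

Fix a large set $S$. Write $S_j=S\cap G_j$, which is a pattern, and $\omega=|S|/m\in[1,2]$. Set

$$u_i^S=-2+\frac{4n}{|S|}\mathbf 1_{i\in S},\qquad a_i(y)=\begin{cases}\psi(-y)+(\omega-1)\psi(y),&i\in S,\\ \omega\psi(y),&i\notin S.\end{cases}$$

Up to an additive constant,

$$Q_S^\pm=\frac{t^2}2+\frac M2\big(\operatorname{dist}(t,I)^2+\|u-u^S\|^2\big)+\frac\lambda{|S|}Z, \tag{9}$$

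where

$$Z=\sum_{j=0}^J\Big(\omega\,b_j(u)k_j(t,0)+C_1\sum_{i\in G_j}a_i(u_i)k_j(t,u_i)\ \mp\ w\sum_{i\in S_j}h_i(t/w-j,u)\Big).$$

**Third, we prove smoothness.** For a function $f$, let $\mathrm d^2f$ denote its second derivative in a direction $(\dot t,\dot u)$.

Let $a$ be $\psi$ or one of the $a_i$, and put $\bar a(y)=a(y)/(1+|y|)\le2$. We claim that $a'^2\le4\bar a$. For $|y|\le1$, use $a'^2\le2a$, which holds because $a\ge0$ and $a'$ is $1$-Lipschitz. For $|y|\ge1$, use $a=|a'|\,|y|$ and $|a'|\le2$.

By (7), the $tt$, $ty$ and $yy$ derivatives of $a(y)k_j(t,y)$ are therefore $O(1)$, $O(\sqrt{\bar a})$ and $O(D)$, respectively.

Similarly, $0\le b_j\le C_1r$ and $\|\nabla^2b_j\|=O(r)$, so $\|\nabla b_j\|^2=O(rb_j)$. The $tt$, $tu$ and $uu$ derivatives of $b_j(u)k_j(t,0)$ thus have norms $O(r)$, $O(\sqrt{rb_j})$ and $O(rD)$, respectively.

Different blocks use disjoint coordinates of $u$. Summing over the blocks gives $\|\nabla^2V\|=O(rD)$, so $\frac\lambda mV$ has Hessian $O(D^2)$. By (7), $yk_j(t,y)$ has Hessian $O(1)$. Consequently, the terms of $Q_i^\pm$ other than $t^2/2$ and those containing $M$ have a Hessian of norm

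$$O(D^2+\lambda+\lambda w)=O(D^2+\lambda). \tag{10}$$

For large $C_2$ this is at most $M/2$. So we may take $\mu_0=2M$.

**Fourth, we prove strong convexity.** We show that

$$\mathrm d^2Q_S^\pm\ge\dot t^2+\tfrac M2\|\dot u\|^2. \tag{11}$$

For $t\notin I$, this follows from (9) and (10). Let $t\in I$. Using the term $1/D$ in (8) to absorb the mixed derivatives, we get

$$\begin{aligned}\mathrm d^2\big[a_i(u_i)k_j(t,u_i)\big]&\ge\frac{\bar a_i(u_i)\mathbf 1_j}{3w}\,\dot t^2-O(D)\,\dot u_i^2,\\ \mathrm d^2\big[b_j(u)k_j(t,0)\big]&\ge\frac{b_j(u)\mathbf 1_j}{3w}\,\dot t^2-O(rD)\,\|\dot u_{G_j}\|^2.\end{aligned} \tag{12}$$

By (5), $\sum_j\Phi(t/w-j)$ is affine on $I$. So the last sum in $Z$ has the same Hessian as $\mp\sum_jR_j$, where

$$R_j=w\Big(\sum_{i\in S_j}h_i(t/w-j,u)-B\,\Phi(t/w-j)\Big).$$

We claim that

$$|\mathrm d^2R_j|\le\frac{\mathbf 1_j}{3w}\Big(b_j+C_1\sum_{i\in G_j}\bar a_i(u_i)\Big)\dot t^2+O(rD)\|\dot u_{G_j}\|^2. \tag{13}$$

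The left side vanishes when $\mathbf 1_j=0$. When $\mathbf 1_j=1$, there are two cases.

**Case 1)** Some pattern $T$ of $G_j$ has $\delta_T(u)<1/10$. Then the $h_i$ of this block are locally independent of $u$. Comparing $S_j$ with $T$ in (6) gives

$$|\mathrm d^2R_j|\le\Big(\frac{C_0}3|G_j\setminus T|+C\,|T\triangle S_j|\Big)\frac{\dot t^2}w.$$

Here $b_j\ge C_0|G_j\setminus T|$. For $i\in T\triangle S_j$, the sign of $u_i$ gives $a_i(u_i)\ge\psi(|u_i|)$, so $\bar a_i(u_i)\ge1/4$. Thus (13) holds if $C_1\ge12C$.

**Case 2)** There is no such pattern. Then $b_j=C_1r$, while

$$|\mathrm d^2R_j|\le Cr\big(\dot t^2/w+w\|\dot u_{G_j}\|^2\big).$$

Since $w\le D$, (13) holds if $C_1\ge3C$.

Together, (12) and (13) give $\mathrm d^2Z\ge-O(rD)\|\dot u\|^2$. Since $\lambda rD/|S|\le2D^2$, (11) follows for large $C_2$. In particular, we may take $\gamma_0=1$.

**Finally, we locate the minimum points.** Consider the ball $\|u-u^S\|\le1$. On it, $u_i\in[1,7]$ for $i\in S$ and $u_i\le-1$ for $i\notin S$. Hence $\delta_{S_j}=0$ for every $j$, and (6) gives

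$$Z=\sum_j\Big(\omega C_0|G_j\setminus S|\,k_j(t,0)+C_1(\omega-1)\sum_{i\in S_j}u_ik_j(t,u_i)\ \mp\ w|S_j|\,\Phi(t/w-j)\Big). \tag{14}$$

Note that $\omega-1\le r/m$. By (7), (9) and (14), every $t\in\mathbb R$ satisfies

$$\|\nabla_uQ_S^\pm(t,u^S)\|=O\Big(\frac\lambda m\cdot\frac rm\cdot D\sqrt n\Big)=O(D^2),$$

which is at most $M/2$ for large $C_2$. By (11), the minimum point $(t,u)$ of $Q_S^\pm$ therefore has $\|u-u^S\|\le1$.

By (14), stationarity in $t$ reads

$$t+M(t-[t]_I)=\frac\lambda{|S|}\Big(\pm\sum_j|S_j|\,\phi(t/w-j)+e\Big),$$

where

$$|e|\le4C_0r+14C_1\frac rm|\mathcal A|\le(4C_0+1)r.$$

The right side of the stationarity equation is $O(D)$. By (2), $\operatorname{dist}(t,I)\le1/3$ for large $C_2$. By (5), the sum over $j$ is then at least $B-r$. By (4), the right side has sign $\pm$ and magnitude at least $2r\lambda/n=2D$.

So (3) places $t$ in $(D,D+\frac13]$ for $Q_S^+$ and in $[-\frac13,0)$ for $Q_S^-$. Taking $S=[n]$ shows that the two minimum points are more than $D$ apart.

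It remains to check redundancy. We have

$$\|u^S-u^{[n]}\|^2\le16r+16(r/m)^2|\mathcal A|\le32r.$$

Thus, in either instance, $\|x_S-x^*\|\le\frac13+2+\sqrt{32r}\le8\sqrt r$. ∎

## D Appendix: Proof of Theorem 5

**First**, we bound the distance between the minimum points of any twins $Q,Q'$ with $r=1$. Let $a_S$ and $b_S$ minimize $Q_S$ and $Q'_S$. Write $a=a_{[n]}$ and $b=b_{[n]}$, and suppose that $\|a-b\|>2\epsilon$. Then $a_S\ne b_S$ for every large $S$.

Let $h_i=Q_i-Q_i'$. The open sets $U_i=\{x:\nabla h_i(x)\ne0\}$ are pairwise disjoint. For $x$ on the segment $[a_S,b_S]$, strong convexity of $Q_S$ and $Q'_S$ gives

$$\sum_{i\in S}\langle\nabla h_i(x),\,b_S-a_S\rangle\ge|S|\,\gamma\,\|b_S-a_S\|^2>0. \tag{15}$$

The segment is connected, so it lies in a single $U_i$ with $i\in S$.

Let $i$ be this index for $S=[n]$. Integrating (15) gives $h_i(b)-h_i(a)\ge n\gamma\|b-a\|^2$.

Now take $S=[n]\setminus\{i\}$. Its segment lies in some $U_j$ with $j\ne i$. So $\nabla h_i$ vanishes on that segment, and $h_i(a_S)=h_i(b_S)$. Since $\nabla h_i$ is $2\mu$-Lipschitz, both $|h_i(a)-h_i(a_S)|$ and $|h_i(b)-h_i(b_S)|$ are at most $\mu\epsilon^2$. Therefore $n\gamma\|b-a\|^2\le2\mu\epsilon^2$. In all cases,

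$$\|a-b\|\le\epsilon\max\{2,\sqrt{2\kappa/n}\}. \tag{16}$$

**Second**, we give the algorithm. It queries a sequence that is dense in $\mathbb R^d$. After each round, it selects an instance consistent with all replies so far and outputs the minimum point of that instance.

Every instance has $x^*\in\mathcal W$ and

$$\|\nabla Q_i(x^*)\|=\Big\|\sum_{j\ne i}\nabla Q_j(x^*)\Big\|\le n\mu\epsilon.$$

So the gradients of the selected instances are uniformly Lipschitz and locally uniformly bounded. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which they converge locally uniformly. By strong convexity, the minimum points of all large subsets converge too. The limit is therefore an instance $Q'$, and it agrees with every reply.

The set of points where two or more gradients of $Q'$ differ from the true ones is open and contains no query. Hence it is empty, and $Q'$ is a twin of the true instance. So (16) bounds the distance from $x^*$ to every limit point of the outputs. Since the outputs lie in the compact set $\mathcal W$, the theorem follows. ∎
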